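# Persistent Dormancy: The Worst-case Training Time of Overparameterized Matrix Sensing Is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer models often have no spurious local minima, but how long gradient flow needs to reach a global one is an open question. We determine the worst-case order of growth for least squares over a full-width factorization $UU^\top\in\mathbb R^{d\times d}$. We construct realizable problems in which both the target and the measurement operator have condition numbers bounded by an absolute constant, yet gradient flow from small initialization keeps a constant relative error for time $2^{2^{\Omega(d)}}$. This holds at every width from $d$ to infinity. Conversely, time $2^{2^{O(d^2)}}\log(1/\alpha)$ always suffices at fixed accuracy and conditioning, where $\alpha$ is the initialization scale. Both proofs use the accumulated utility of the Alternating Gradient Flows framework of Kunin et al. Convexity forces some dormant direction to have positive utility at every saddle. We make the flow oscillate along a curve of saddles so that every dormant direction nevertheless has negative utility on average.

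## 1 Introduction

Overparameterization is a common explanation for the success of gradient methods on non-convex losses. Theory says much about *where* a wide model ends up, and much less about *when* it gets there.

One line of work gives qualitative guarantees. Chizat and Bach [1] showed that the gradient flow of an infinitely wide 2-homogeneous model, started with full support, can converge only to a global minimizer. For quadratic neurons, the landscape is benign as soon as the width reaches the dimension [2]. These results carry no time bound, and Bach and Chizat [3, Section 4.1] list such a bound as an open problem.

A second line of work is quantitative. Polynomial bounds are known for matrix square roots [4] and for matrix sensing with nearly isometric measurements [5, 6]. In the other direction, Du et al. [7] used splines to build a function on which gradient descent takes time $e^{\Omega(d)}$. They asked which structured classes avoid this behavior. Well-conditioned least squares over $UU^\top$ is a natural candidate.

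In this work, we show that the worst case for this class is doubly exponential. The starting point is the idea behind Alternating Gradient Flows (AGF) [8]: a dormant neuron activates when the *time integral* of its utility reaches a threshold. Kunin et al. use this integral to predict when features appear. We use it to keep features from appearing, and then to limit how long that can last. Our contributions are:

1. We derive an inequality that controls dormant directions by their accumulated utility, with no error term (Section 2).
2. We exhibit a strongly convex quadratic with a curve of saddles along which every dormant direction has negative average utility (Section 3).
3. We couple copies of this quadratic to obtain a lower bound of $2^{2^{\Omega(d)}}$ at constant condition number and constant relative error (Section 4).
4. We prove an upper bound of $2^{2^{O(d^2)}}\log(1/\alpha)$ from every full-rank initialization (Section 5).

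Appendix A discusses related results and the origins of our tools.

## 2 Deriving a Criterion for Dormancy from the Accumulated Utility

**Setup and notations.** A neuron $\theta\in\mathbb R^d$ maps a symmetric input matrix $A$ to $\theta^\top A\theta$. A network of $H\ge d$ neurons, stored as the columns of $U$, outputs $\langle A,W\rangle$ with $W=UU^\top$. For labels generated by a target $W^\star\succeq0$, the mean squared error is
$$f(W)=\tfrac12\,\mathbb E_A\langle A,W-W^\star\rangle^2=\tfrac12\langle W-W^\star,\mathcal H(W-W^\star)\rangle .$$
Every positive definite operator $\mathcal H$ on symmetric matrices arises from a finite dataset, formed by its rescaled eigenvectors. Gradient flow on $\mathcal L(U)=\frac12f(UU^\top)$ is
$$\dot U=-GU,\qquad \dot W=-GW-WG,\qquad G=\nabla f(W).\tag{1}$$
Thus $W(t)$ depends on the network only through $W(0)$. At infinite width, the second moment of the neuron distribution obeys the same equation.

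We call a problem *$\kappa$-conditioned* if the spectrum of $\mathcal H$ lies in $[1/\kappa,\kappa]$ and $W^\star\preceq\kappa I$. Unmarked matrix norms are Frobenius norms.

**Every saddle has a direction of positive utility.** Up to normalization, the utility of [8] is here $-\theta^\top G\theta$. At a critical point $GW=0$, so
$$\langle -G,W^\star\rangle=\langle G,W-W^\star\rangle=2f(W).$$
Hence $-G$ has a positive eigenvalue unless $W=W^\star$. A full-rank trajectory that waits at one saddle will leave it. A long delay therefore requires that the favored direction keep changing.

**Accumulated utility controls dormancy.** Partition $W$ into $2\times2$ blocks $W_{bb'}$ and write $W_b=W_{bb}$. We consider losses of the form
$$f(W)=g\big((W_b)_b\big)+\tfrac12\sum_{b\ne b'}\|W_{bb'}\|^2+\text{const}.\tag{2}$$
Let $G_b=\nabla_{W_b}g$ and $\mathcal U_b=-\operatorname{tr}G_b$. At a block-diagonal critical point with $W_b$ of rank one, $G_b$ annihilates the active direction. So $\mathcal U_b$ is the utility of the block's dormant direction.

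**Lemma 1.** *For $s\le t$,*
$$\det W_b(t)\le\det W_b(s)\,\exp\Big(2\int_s^t\mathcal U_b\Big).$$

*Proof.* We have $\dot W_b=-G_bW_b-W_bG_b-2\sum_{b'\ne b}W_{bb'}W_{bb'}^\top$. Pairing this with the adjugate of $W_b$, which is positive semidefinite, gives $\frac d{dt}\det W_b\le2\,\mathcal U_b\det W_b$. ∎

## 3 A Setting Where Every Dormant Direction Loses Utility on Average

A *cell* is a pair of $2\times2$ blocks $W_+,W_-$. Fix constants $\varepsilon,\beta,\bar y\in(0,1)$ and let $D_\pm=\operatorname{diag}(1,k_\pm)$, with $k_+=\frac12$ and $k_-=\frac14$. Define $X$ and $Y$ by
$$\tilde W_\pm=(1\mp\varepsilon\bar y)D_\pm W_\pm D_\pm=X\pm\varepsilon Y .$$
The loss of the cell is
$$q=\tfrac12(\ell_+-1)^2+\tfrac12(\ell_--1)^2+\beta Q,$$
where
$$\ell_\pm=\frac{\operatorname{tr}\tilde W_\pm\mp\varepsilon X_{22}}{1\mp\varepsilon\bar y},\qquad Q=-\det X-\det Y .$$

**Cost minimization.** Suppose each block has one active direction, $W_\pm=u_\pm u_\pm^\top$, and put $\tilde u_\pm=\sqrt{1\mp\varepsilon\bar y}\,D_\pm u_\pm$. The restricted loss has a curve of minimizers. For $|x|\le\frac13$, let $v$ be the unit vector with $v_1>|v_2|$ and $v_1v_2=x$, and let $y=v_2^2$. The curve $\gamma(x)=(u_+,u_-)$ is defined by
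$$\tilde u_\pm=\sqrt{1\pm\varepsilon(y-\bar y)}\;v .$$
Along it $X=vv^\top$ and $Y=(y-\bar y)vv^\top$. In particular $\gamma(0)=(e_1,e_1)$.

**Utility of the dormant directions.** At $\gamma(x)$, the two utilities are
$$\mathcal U_\pm(x)=\frac{\beta(1\mp\varepsilon\bar y)}2\Big(1\pm\frac{y-\bar y}{\varepsilon}\Big)w_\pm(y),\qquad w_\pm(y)=y+k_\pm^2(1-y).\tag{3}$$
At least one is always positive. For small $\varepsilon$, however, they are dominated by terms of opposite sign that carry different weights $w_\pm$. This lets both averages be negative.

**Averaging along an oscillation.** Suppose $x=\frac14\sin\varphi$ and a weak constant force acts on the phase $\varphi$. The time spent at phase $\varphi$ is then proportional to
$$m(\varphi)=\Big|\frac d{d\varphi}\gamma\big(\tfrac14\sin\varphi\big)\Big|^2 .$$

**Proposition 2.** *There are constants $\varepsilon,\beta,\bar y,c_0\in(0,1)$ with the following properties.*

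* **(a)** *The quadratic $q$ is strongly convex, and both blocks of its minimizer are positive definite.*
* **(b)** *On rank-one pairs, $Q=\frac14(\varepsilon^{-2}-1)\det(\tilde u_+,\tilde u_-)^2$. The three functions $\ell_\pm-1$ and $\det(\tilde u_+,\tilde u_-)$ vanish on $\gamma$ and have independent gradients there.*
* **(c)** *On $\gamma$, the linear forms $\operatorname{tr}X$, $X_{12}$ and $(1-\bar y)X_{22}-Y_{22}$ equal $1$, $x$ and $x^2$, respectively.*
* **(d)** *For both signs, $\int_0^{2\pi}\mathcal U_\pm(\frac14\sin\varphi)\,m(\varphi)\,d\varphi\le-3c_0\int_0^{2\pi}m(\varphi)\,d\varphi$.*
* **(e)** *We have $\sum_\pm|\ell_\pm-(W_\pm)_{11}|\le\frac13\sum_\pm|(W_\pm)_{22}|$. Each monomial of $\beta Q$ is a $(1,1)$ entry times a $(2,2)$ entry, or a product of two $(1,2)$ entries. The absolute values of its coefficients sum to at most $0.005$.*

Appendix B proves (3) and the proposition.

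## 4 Gradient Flow Can Take Doubly Exponential Time

By Lemma 1 and Proposition 2, a cell should stay dormant for as long as it oscillates. The oscillation may slow down, provided the current period stays short compared with the time already elapsed. We therefore seek exponentially many oscillations with geometrically increasing periods.

**A counter made of quadratic equations.** For $k=0,\dots,n$, take variables $z_k\in\mathbb C$ and $a_k\in\mathbb R$ subject to
$$|z_0|^2=1,\qquad z_{k-1}=z_k^2,\quad a_{k-1}=a_k^2\ \ (k\ge1),\qquad\sum_{k=0}^na_k\operatorname{Im}z_k=\Phi_0 .\tag{4}$$
The first three families are solved by $z_k=e^{i\varphi/2^k}$ and $a_k=e^{-\psi/2^k}$. The last equation links $\psi$ to $\varphi$. We choose $\Phi_0$ so that it holds at $\varphi_0=2\pi n$ and $\psi_0=L\varphi_0$, where $L$ is a large constant.

**Proposition 3.** *For a suitable $L$ and all large $n$, this solution extends to a curve $\omega(\varphi)\in\mathbb R^{3n+3}$ for $\varphi\in[\varphi_0-1,\varphi_1]$, where $\psi(\varphi_1)=2^n$. Along it,*
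$$\psi'\asymp1,\qquad\psi''=O(1/n),\qquad1\le|\omega'|=O(1),\qquad|\omega''|=O(1).$$
*If the linearization of (4) at $\omega(\varphi)$ maps a vector to one of norm at most $1$, then that vector is within $O(n^3)$ of $\mathbb R\,\omega'(\varphi)$.*

Thus $\operatorname{Im}z_0$ oscillates $\Omega(2^n)$ times, while the equations remain polynomially conditioned. Fix $k_0$ with $n\le2^{k_0}<2n$ and set $\zeta=a_{k_0}$. A small multiple of $\zeta^2$ will drive the counter.

**Storing the counter in the cells.** Every cell must oscillate, so we store the counter in small differences between cells.

Let $\lambda_1,\dots,\lambda_{3n+3}$ be the real coordinates of the counter, shifted to vanish at $\omega(\varphi_0)$. For each of the $2n+1$ mixed products in (4), append the sum of the two shifted coordinates involved. This gives $5n+4$ affine forms $\lambda_j$. By polarization, each equation in (4) is linear in $1$, the $\lambda_j$ and the $\lambda_j^2$.

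We use $N=10n+9$ cells, indexed by $0$ and $j^\pm$, so the dimension is $d=4N$. Let $\Gamma(\varphi)\in\mathbb R^{4N}$ place cell $l$ at $\gamma(x_l)$, where
$$x_0=\tfrac14\sin\varphi,\qquad x_{j^\pm}=x_0\pm\lambda_j(\omega(\varphi))/n .$$
Write $\hat x_l$ and $\hat h_l$ for the linear forms of Proposition 2(c) that read $x$ and $x^2$ in cell $l$. Write $\hat1$ for $\operatorname{tr}X$ in cell $0$. Define
$$\hat\lambda_j=\tfrac n2(\hat x_{j^+}-\hat x_{j^-}),\qquad\hat s_j=\tfrac{n^2}2(\hat h_{j^+}+\hat h_{j^-}-2\hat h_0).$$
On $\Gamma$ these equal $\lambda_j$ and $\lambda_j^2$. Let $R(W)$ be the vector of the following linear forms:

1. $\hat x_{j^+}+\hat x_{j^-}-2\hat x_0$, for every $j$;
2. $\hat\lambda_j-\hat\lambda_{j'}-\hat\lambda_{j''}$, for every appended form $\lambda_j=\lambda_{j'}+\lambda_{j''}$;
3. $\hat x_0-\frac14\hat\lambda_j$, where $\lambda_j=\operatorname{Im}z_0$;
4. the residuals of (4), with $(1,\lambda_j,\lambda_j^2)$ replaced by $(\hat1,\hat\lambda_j,\hat s_j)$.

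The same replacement turns $\zeta$ into a linear form $\hat\zeta$. Our loss is (2) with
$$g=\sum_lq(W_{l,+},W_{l,-})+\frac\delta2|R(W)|^2+\frac{\delta^4}2\hat\zeta(W)^2,\qquad\delta=n^{-K},\tag{5}$$
where $K$ is a large absolute constant.

**Accumulated utility in action: a single long plateau.** From small initialization, one direction activates in each block and the flow lands near $\Gamma(\varphi_0)$. It then follows $\Gamma$, and the remaining directions lose accumulated utility in every period.

**Theorem 4.** *There are absolute constants $\kappa,C,c>0$ with the following property. For every large $n$ and $d=40n+36$, there is a $\kappa$-conditioned problem with $W^\star\succeq I/\kappa$ such that, whenever*
$$0<\alpha\le e^{-d^C}\qquad\text{and}\qquad\alpha^2I\preceq W(0)\preceq d\,\alpha^2I,$$
*gradient flow satisfies*
$$\|W(t)-W^\star\|\ge c\,\|W^\star\|\qquad\text{for all }\ 0\le t\le2^{2^{d/50}}.$$

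The proof is in Appendix C. The hypothesis covers $U(0)=\alpha I$ and small isotropic initialization at infinite width. It also covers small i.i.d. Gaussian initialization at any width $H\ge2d$, since $W(0)$ then has bounded condition number with probability $1-e^{-\Omega(d)}$ [9].

For $\alpha=e^{-d^C}$, leaving the origin takes only polynomial time. The delay occurs afterwards.

## 5 Doubly Exponential Time Always Suffices

The same accounting limits the delay. While $G$ is nearly constant, a direction of positive utility recovers all it has lost in a time proportional to the time already elapsed. Each further delay of this kind requires $G$ to move. Gradient trajectories of a polynomial have at most exponential length, so this can happen only exponentially often.

**Theorem 5.** *Consider a $\kappa$-conditioned problem in dimension $d\ge2$, and let $\alpha,\tau\in(0,\frac12]$. If $\alpha^2I\preceq W(0)\preceq\kappa I$, then $\|W(t)-W^\star\|\le\tau$ at some time*
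$$t\le\exp\Big(2^{O(d^2)}(\kappa/\tau)^{O(1)}\Big)\log(1/\alpha).$$

The proof is in Appendix D. The target may have any rank.

Now fix a large $\kappa$, an accuracy $\tau\le\frac12$, and $W(0)=\alpha^2I$ with $\alpha=e^{-d^C}$. Let $T(d)$ be the worst-case time to reach accuracy $\tau$. In the dimensions of Theorem 4, the two results give
$$\Omega(d)\le\log\log T(d)\le O(d^2).$$

## 6 Discussion, Limitations, and Future Work

Unlimited width, realizability and constant conditioning do not give gradient flow even an exponential time bound. In particular, no quantitative version of the theorem of [1] that covers this class can have such a bound in terms of the dimension, the conditioning and $\log(1/\alpha)$.

Both the target and the measurements must be anisotropic for the delay to occur. If $W^\star=I$, then $\frac d{dt}(\operatorname{tr}W-\log\det W)=-4f$, which gives $f=O(d\log(1/\alpha)/t)$. If $\mathcal H$ is the identity and $W^\star\succ0$, then $W^{-1}$ solves a stable linear equation.

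Several questions remain open. There is a gap between $d$ and $d^2$ in the top exponent. Our constant $\kappa$ is not close to $1$, and our initialization is exponentially small. We treat gradient flow and make no claim about discrete steps. Finally, the construction relies on exact algebraic identities, so it describes the worst case and says nothing about random data.

## A Additional Related Work

**Convergence of wide models.** Martin et al. [11] obtain rates for quadratic networks under the Gaussian population loss. Zhang and Peyré [12] study global exponential convergence for two-layer linear networks, whose factors are not tied. Petit et al. [13] extend the conditional theorem of [1] to further architectures.

**Lower bounds.** The closest earlier result is that of Du et al. [7]. There too, a coordinate that shrinks near one saddle needs longer to grow near a later one. Their trajectory passes $d$ saddles of a piecewise polynomial. Our loss is a quartic that is strongly convex in $UU^\top$, and the same dormant directions are reused exponentially many times. Xiong et al. [14] show that overparameterization can reduce the asymptotic rate in matrix sensing to a polynomial one. Doubly exponential times are known in a different setting, for fictitious play in multiplayer potential games [15].

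**Tools.** For diagonal networks, the integrated gradient appears before [8] in [16]. The rank-by-rank picture of matrix factorization is due to [17]. It concerns the limit $\alpha\to0$ for a fixed problem, and Theorem 4 does not conflict with it. Frequency doubling along a narrow valley comes from Nesterov's Chebyshev–Rosenbrock function [18]. Repeated squaring as a source of doubly exponential scales comes from Khachiyan's semidefinite example; see [19].

## B Complete Proofs for the Cell

### B.1 Cost minimization

For vectors $p,p'\in\mathbb R^2$, we have $\det(pp^\top\pm p'p'^\top)=\pm\det(p,p')^2$. Applying this to $X=(\tilde W_++\tilde W_-)/2$ and $Y=(\tilde W_+-\tilde W_-)/(2\varepsilon)$ gives the formula in (b).

On $\gamma$ the vectors $\tilde u_\pm$ are parallel, $\operatorname{tr}\tilde W_\pm=1\pm\varepsilon(y-\bar y)$, and $X_{22}=y$. So the three functions in (b) vanish. In polar coordinates $\tilde u_\pm=\sqrt{\rho_\pm}(\cos\theta_\pm,\sin\theta_\pm)$, they are
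$$\rho_\pm-1+O(\varepsilon)\qquad\text{and}\qquad\sqrt{\rho_+\rho_-}\,\sin(\theta_--\theta_+),$$
with the error measured in $C^1$ near $\gamma$. Their gradients are independent for small $\varepsilon$. This proves (b).

Part (c) follows from $(1-\bar y)y-(y-\bar y)y=y(1-y)=x^2$.

### B.2 Average utility

On $\gamma$, the penalty terms have zero gradient. Let $v^\perp=(-v_2,v_1)$. The gradient of the determinant is the adjugate, so
$$\nabla_XQ=-v^\perp v^{\perp\top},\qquad\nabla_YQ=-(y-\bar y)v^\perp v^{\perp\top}.$$
Hence $\nabla_{\tilde W_\pm}Q=-\frac12\big(1\pm\frac{y-\bar y}\varepsilon\big)v^\perp v^{\perp\top}$. Since $|D_\pm v^\perp|^2=w_\pm(y)$, this gives (3).

As $\varepsilon\to0$, the curve $\gamma$ converges in $C^1$ to $(D_+^{-1}v,D_-^{-1}v)$. Thus $m$ converges uniformly to a function $m_0$ that does not depend on $\bar y$ and is positive almost everywhere. Let $\mathbb E$ denote the average over $\varphi$ with density proportional to $m_0$, and put
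$$y_\pm=\mathbb E[y\,w_\pm]/\mathbb E[w_\pm].$$
The variable $y$ is not constant, and $w_-/w_+$ is strictly increasing in $y$. These two variables therefore have positive covariance under the measure weighted by $w_+$. Equivalently, $y_+<y_-$. Choose $\bar y=(y_++y_-)/2$. By (3), as $\varepsilon\to0$,
$$\frac{2\varepsilon}\beta\,\frac{\int\mathcal U_\pm m}{\int m}\longrightarrow\pm(y_\pm-\bar y)\,\mathbb E[w_\pm]<0 .$$
The left side does not depend on $\beta$.

Fix $\varepsilon<\frac12$ small enough that both averages are negative, (b) holds, and the first claim of (e) holds. The last requirement can be met because
$$\ell_\pm=(W_\pm)_{11}+k_\pm^2(W_\pm)_{22}\mp\varepsilon X_{22}/(1\mp\varepsilon\bar y).$$

### B.3 Strong convexity

The subspace $\ell_+=\ell_-=0$ is given by $\operatorname{tr}X=0$ and $\operatorname{tr}Y=X_{22}$. On it,
$$Q=\tfrac34X_{22}^2+X_{12}^2+\tfrac14(Y_{11}-Y_{22})^2+Y_{12}^2,$$
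which is positive definite. By a Schur complement, $q/\beta$ is strongly convex for small $\beta$. As $\beta\to0$, its minimizer tends to the minimizer of $Q$ subject to $\ell_\pm=1$.

These constraints read $\operatorname{tr}X=1$ and $\operatorname{tr}Y=X_{22}-\bar y$. The constrained minimizer is
$$X=\operatorname{diag}\Big(\frac{1+\bar y}3,\frac{2-\bar y}3\Big),\qquad Y=\frac{1-2\bar y}3I,$$
and $X\pm\varepsilon Y\succ0$. Fix $\beta$ small enough for (a) and for the coefficient bound in (e). The form of the monomials in (e) holds because $D_\pm$ are diagonal. Finally, choose $c_0$ to satisfy (d). This proves Proposition 2. ∎

## C Complete Proofs for the Lower Bound

### C.1 The counter

*Proof of Proposition 3.* Let
$$\Phi(\varphi,\psi)=\sum_{k=0}^ne^{-\psi/2^k}\sin(\varphi/2^k),\qquad\vartheta=\varphi/\psi,\qquad\sigma_k=\psi/2^k .$$
For $1\le\psi\le2^n$ and $1\le j\le4$, the sums $S_j=\sum_k\sigma_k^je^{-\sigma_k}$ lie between two positive absolute constants. The upper bound holds because the $\sigma_k$ form a geometric sequence. The lower bound holds because some $\sigma_k$ lies in $[1,2]$. Expanding the sine and cosine gives
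$$\Phi=\vartheta S_1+O(\vartheta^3),\qquad\psi\,\partial_\varphi\Phi=S_1+O(\vartheta^2),\qquad-\psi\,\partial_\psi\Phi=\vartheta S_2+O(\vartheta^3).$$
All second derivatives of $\Phi$ are $O(\psi^{-2})$.

For small $\vartheta$ we have $\Phi\asymp\vartheta$. So, for large $L$, the level curve through $(\varphi_0,\psi_0)$ keeps $\vartheta\asymp1/L$. Fix such an $L$. The implicit function theorem continues the curve throughout $1\le\psi\le2^n$, with $\psi'\asymp1$ and $\psi''=O(1/\psi)$. For $\varphi\ge\varphi_0-1$ we have $\psi=\Omega(n)$. The first two derivatives of $z_k$ and $a_k$ are $O(2^{-k})$, and $|z_0'|=1$. This gives the bounds on $\omega$.

Now take a variation $(\dot z,\dot a)$ whose linearized residual has norm at most $1$. After subtracting a multiple of $\omega'$, we may assume $\dot z_0/z_0$ is real. The first equation of (4) then gives $|\dot z_0|\le\frac12$. The inequality $2|\dot z_k|\le|\dot z_{k-1}|+1$ gives $|\dot z_k|\le1$ for every $k$.

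The real variables satisfy $\dot a_{k-1}=2a_k\dot a_k+r_k$ with $|r_k|\le1$. The sequence $a_k$ is increasing. Let $k_*$ be the largest index with $a_k\le\frac12$, and solve the recursion in both directions from the value $0$ at $k_*$. Every multiplier is at most $1$, so this particular solution has entries $O(n)$.

The actual $\dot a$ differs from it by a multiple $h$ of the homogeneous solution $\psi\,\partial_\psi a_k=-\sigma_ke^{-\sigma_k}$. The last equation of (4) gives $h\,\psi\,\partial_\psi\Phi=O(n^2)$. Hence $h=O(n^2)$, which proves the claim. ∎

### C.2 The assembled problem

From now on, $A\lesssim B$ and $A=O^*(B)$ allow a factor $n^{O(1)}$ whose exponent does not depend on $K$. We take $K$ large enough that each such factor below is at most $\delta^{-0.01}$. We assume $\alpha\le\exp(-\delta^{-7})$, which determines $C$. All $o(1)$ terms are uniform as $n\to\infty$.

**Conditioning.** Omit the last two terms of (5). By Proposition 2(a), the Hessian of $f$ and its unconstrained minimizer then have all eigenvalues between two positive constants. The omitted terms form a homogeneous quadratic with Hessian $O^*(\delta)$. So the same bounds hold for the full loss. We let $W^\star$ be its minimizer and choose the constant in (2) so that $f(W^\star)=0$.

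**The active loss.** For $u=(u_b)_b\in\mathbb R^{4N}$, let $F(u)=\frac12g((u_bu_b^\top)_b)$. By Proposition 2(b),
$$F(u)=\sum_iw_i\,r_i(u)^2+\tfrac14\delta^4\hat\zeta(u)^2,\qquad\delta/4\le w_i=O(1).$$
Here $r$ lists the three residuals of each cell and the entries of $R$. It vanishes on $\Gamma$. Near $\Gamma$, the first two derivatives of $r$ and $\hat\zeta$ are $O^*(1)$.

**Lemma 6.** *We have $1\lesssim|\Gamma'|\lesssim1$, $|\Gamma''|\lesssim1$, and $|\Gamma'|^2=N(m(\varphi)+o(1))$. Moreover, $|Dr(\Gamma)\Delta|\gtrsim|\Delta|$ for all $\Delta\perp\Gamma'$.*

*Proof.* Each $x_l$ equals $\frac14\sin\varphi+O(1/n)$ in $C^2$. This gives the upper bounds and the formula for $|\Gamma'|^2$. The forms $\hat\lambda_j$ recover $\omega$ from $\Gamma$, so $|\Gamma'|\gtrsim|\omega'|\ge1$.

Suppose $|Dr(\Gamma)\Delta|\le1$. By Proposition 2(b), the component of $\Delta$ in cell $l$ is $\dot x_l\gamma'(x_l)+O(1)$ for some scalar $\dot x_l$. By Proposition 2(c), the variations of $(\hat1,\hat x_l,\hat h_l)$ are $(0,\dot x_l,2x_l\dot x_l)+O(1)$.

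Items 1 and 2 in the definition of $R$ now give $\dot x_{j^\pm}=\dot x_0\pm\dot\lambda_j/n+O^*(1)$, where the $\dot\lambda_j$ come from a single variation $\dot\omega$ of the counter. The variation of $\hat s_j$ is then $2\lambda_j\dot\lambda_j+O^*(1)$.

Item 4 and Proposition 3 give $\dot\omega=h\omega'+O^*(1)$ for some $h$. Item 3 gives $\dot x_0=hx_0'+O^*(1)$. Thus $\Delta=h\Gamma'+O^*(1)$, and $\Delta\perp\Gamma'$ implies $|\Delta|\lesssim1$. ∎

### C.3 Leaving the origin

Let $U_b$ be the two rows of $U$ in block $b$. Collect the first rows $P_b$ in a matrix $P$ and the second rows $V_b$ in a matrix $V$. Put $Z=PP^\top$ and $t_1=\log(1/\alpha)+\log(1/\delta)$.

**Lemma 7.** *On $[0,t_1]$ we have $\|V\|\lesssim\delta^{0.98}$. At time $t_1$, we have $\|Z-I\|\lesssim\delta$ and $\det W_b\le\alpha^{1/2}$ for all $b$.*

*Proof.* Expand $\mathcal L$ by degree in $V$, setting aside the last two terms of (5). Up to a constant, the part of degree zero is $\frac14\|Z-I\|^2$. The part of degree two is
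$$\tfrac12\sum_b(Z_{bb}-1)(\ell_b-Z_{bb})+\tfrac\beta2\sum_lQ_l+\tfrac12\sum_{b\ne b'}\langle P_b,V_{b'}\rangle^2 .$$
The part of degree four is nonnegative and does not involve $P$. The terms set aside are homogeneous quartics in $U$ with coefficients $O^*(\delta)$. Euler's identity and Proposition 2(e) give
$$\begin{aligned}\dot P&=(I-Z)P+O^*\big(\|P\|\|V\|^2+\delta\|U\|^3\big),\\ \tfrac d{dt}\|V\|&\le\big(\tfrac13\|I-Z\|_{\rm op}+0.005\|Z\|_{\rm op}\big)\|V\|+O^*\big(\delta\|U\|^3\big).\end{aligned}\tag{6}$$

Let $t_0=\frac12\log(1/\alpha)$. On $[0,t_0]$, (6) gives $\|U\|\lesssim\alpha e^t$. By variation of constants,
$$P(t_0)=e^{t_0}P(0)+O^*(\alpha^{3/2}),\qquad\sup_{t\le t_0}\|V(t)\|\lesssim\alpha^{5/6}.$$
So the eigenvalues of $Z(t_0)$ lie in $[0.9\alpha,1.1d\alpha]$. Write $\mu_{\min}$ and $\mu_{\max}$ for the extreme eigenvalues of $Z$, and let $\rho=\|V\|/\sqrt{\mu_{\min}}$. Then $\rho(t_0)\lesssim\alpha^{1/3}$.

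Continue on $[t_0,t_1]$ for as long as $\rho\le\delta^{0.8}$ and $\mu_{\max}\le\min(2,4d\mu_{\min})$. There $\dot Z=2(I-Z)Z+O^*(\delta\mu_{\min}^2)$. Each ordered eigenvalue $\mu$ thus satisfies $\frac d{dt}\mu^{-1}=-2(\mu^{-1}-1)+O^*(\delta)$ almost everywhere, and
$$\mu(t)^{-1}=1+\big(\mu(t_0)^{-1}-1\big)e^{-2(t-t_0)}+O^*(\delta).\tag{7}$$
This keeps the assumed bounds on $\mu_{\max}$ strict. By (6),
$$\dot\rho\le\big(0.02-\tfrac23(1-\mu_{\min})\big)\rho+O^*(\delta).$$
Until time $\log(1/\alpha)-\log d$, (7) gives $\mu_{\min}\le\frac12$, so $\rho\lesssim\delta$. The remaining time is $\log(d/\delta)$, and during it $\rho\lesssim\delta^{0.98}$. The assumed bounds therefore persist up to $t_1$, where (7) gives $\|Z-I\|\lesssim\delta$.

Finally, $|\ell_b-1|\le1+o(1)$ on $[0,t_1]$. Proposition 2(e) then gives $\mathcal U_b\le\frac32$ on this interval. By Lemma 1,
$$\det W_b(t_1)\le d^2\alpha^4e^{3t_1}=d^2\alpha\delta^{-3}\le\alpha^{1/2}.\qquad∎$$

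### C.4 Cost minimization along the curve

Shift time so that $t_1=0$. Separate the active and dormant parts of each block by writing
$$u_b=\frac{W_be_1}{\sqrt{(W_b)_{11}}},\qquad W_b=u_bu_b^\top+s_be_2e_2^\top,\qquad s_b=\frac{\det W_b}{(W_b)_{11}} .$$
Let $s=\max_bs_b$ and $p_b=P_b/|P_b|$. Let $\xi$ be the vector of overlaps $\xi_{bb'}=\langle p_b,p_{b'}\rangle$ for $b\ne b'$.

At $\Gamma(\varphi_0)$ every $u_b$ equals $e_1$. By Lemmas 6 and 7, we may write
$$u=\Gamma(\varphi)+\Delta,\qquad\Delta\perp\Gamma'(\varphi),$$
with $|\Delta(0)|,|\varphi(0)-\varphi_0|\le\delta^{0.9}$. We also have $|\xi(0)|\lesssim\delta$. The implicit function theorem continues this decomposition while $|\Delta|\le\delta^{0.8}$.

Let $[0,T)$ be the maximal interval on which
$$|\Delta|<\delta^{0.8},\qquad|\xi|<\delta^{0.5},\qquad s<\delta^{20}e^{-c_0t},\qquad\varphi_0-1<\varphi<\varphi_1.\tag{8}$$
We will show that only $\varphi=\varphi_1$ can end this interval. Write
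$$\zeta(\varphi)=e^{-\psi(\varphi)/2^{k_0}},\qquad\chi=-\zeta'/\zeta\asymp1/n .$$

**Lemma 8.** *On $[0,T)$ we have $|\xi|\lesssim\delta$, $|\Delta|\lesssim\delta^{0.9}$ and $\varphi\ge\varphi_0-\frac12$. For $t\le\delta^{-2}$ we have $|\varphi-\varphi_0|\le\frac12$. For $t\ge\delta^{-2}$,*
$$\dot\varphi=(1+o(1))\,\frac{\delta^4\chi\zeta^2}{2|\Gamma'|^2}.\tag{9}$$

*Proof.* **Overlaps.** We have
$$\dot U_b=-G_bU_b-U_b\sum_{b'\ne b}U_{b'}^\top U_{b'},\qquad U_b=u_bp_b^\top+O(\sqrt s).$$
Differentiating the normalized first row gives
$$\dot p_b=-\sum_{b'\ne b}|u_{b'}|^2\xi_{bb'}(p_{b'}-\xi_{bb'}p_b)+O^*(\sqrt s).$$
Therefore
$$\dot\xi_{bb'}=-(|u_b|^2+|u_{b'}|^2)\xi_{bb'}+O^*(|\xi|^2+\sqrt s).$$
Near $\Gamma$ we have $|u_b|^2\ge0.9$, since $\varepsilon$ is small. Hence $|\xi|\lesssim\delta e^{-c_0t/2}$.

**Reduced dynamics.** The off-diagonal blocks have squared norm $O^*(|\xi|^2+s)$. The map $W_b\mapsto u_b$ is smooth in this region. At $W_b=u_bu_b^\top$, its differential sends $-G_bW_b-W_bG_b$ to $-G_bu_b$. The formula for $\dot W_b$ in the proof of Lemma 1 thus gives
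$$\dot u=-\nabla F(u)+E,\qquad|E|\lesssim|\xi|^2+s\lesssim\delta^2e^{-c_0t}.\tag{10}$$

Both $r_i(u)$ and $\langle\nabla r_i(u),\Delta\rangle$ equal $Dr_i(\Gamma)\Delta+O^*(|\Delta|^2)$. By Lemma 6 and (8),
$$\Big\langle\Delta,\nabla\sum_iw_ir_i^2\Big\rangle\ge\sum_iw_i\big(Dr_i(\Gamma)\Delta\big)^2-O^*(|\Delta|^4)\ge2\delta^{1.1}|\Delta|^2 .$$
Since $\frac12\frac d{dt}|\Delta|^2=\langle\Delta,\dot u\rangle$ and $\hat\zeta(u)=\zeta+O^*(|\Delta|)$,
$$\tfrac d{dt}|\Delta|\le-\delta^{1.1}|\Delta|+O^*(\delta^4\zeta+|E|).\tag{11}$$
Next, differentiate $\langle\Delta,\Gamma'\rangle=0$. Both $r_i(u)$ and $\langle\nabla r_i(u),\Gamma'\rangle$ are $O^*(|\Delta|)$, so
$$\big(|\Gamma'|^2-\langle\Delta,\Gamma''\rangle\big)\dot\varphi=\tfrac12\delta^4\chi\zeta^2+O^*\big(|\Delta|^2+\delta^4\zeta|\Delta|+|E|\big).\tag{12}$$

**The transient.** Since $\zeta\le1$, (10) and (11) give
$$|\Delta|\lesssim\delta^{0.9}e^{-\delta^{1.1}t}+\delta^{2.9}.$$
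By (12), the phase moves by $O^*(\delta^{0.7})$ before time $\delta^{-2}$. At that time $\zeta\asymp1$, and so
$$|\Delta|<\delta^{2.5}\zeta,\qquad\zeta^{-2}<t.\tag{13}$$

**The slow phase.** Suppose $t\ge\delta^{-2}$ and (13) holds with weak inequalities. Then (10) gives $|E|\le\delta^5/t\le\delta^5\zeta^2$. The error in (12) is $O^*(\delta^5\zeta^2)$, which yields (9).

It follows that $|\dot\zeta|\lesssim\delta^4\zeta^3$. Hence $\frac d{dt}\zeta^{-2}<1$, and the second inequality of (13) persists. If $|\Delta|=\delta^{2.5}\zeta$, then (11) gives
$$\tfrac d{dt}|\Delta|\le-\tfrac12\delta^{3.6}\zeta<\delta^{2.5}\dot\zeta .$$
So the first inequality persists as well, and (9) holds up to $T$. ∎

### C.5 Accumulated utility in action

**Lemma 9.** *For every block $b$ and every $t<T$, we have $\int_0^t\mathcal U_b\le-c_0t+\delta^{-6}$.*

*Proof.* By (8), each cell is within $o(1)$ of $\gamma(\frac14\sin\varphi)$. The last two terms of (5) contribute $O^*(\delta)$ to $G_b$. Thus $\mathcal U_b=\mathcal U_\pm(\frac14\sin\varphi)+o(1)$, according to the sign of the block. In particular, $\mathcal U_b=O(1)$.

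After time $\delta^{-2}$ the phase increases. Divide its motion into periods of length $2\pi$. Let $\Theta_j$ be the value of $2N/(\delta^4\chi\zeta^2)$ at the start of period $j$. By Proposition 3, the derivative of $\log(\chi\zeta^2)$ in $\varphi$ is $O(1/n)$. Lemma 6 and (9) therefore show that, during period $j$,
$$dt=\Theta_j\,\big(m(\varphi)+o(1)\big)\,d\varphi .$$
A completed period thus has duration $\asymp\Theta_j$. By Proposition 2(d), it contributes at most $-2c_0$ times its duration to the integral.

The unfinished period $J$ contributes $O(\Theta_J)$ to both the elapsed time and the integral. We have $\Theta_j\asymp\Theta_J$ whenever $|j-J|\le n$. If $J>n$, this gives $\Theta_J=O(t/n)$. Otherwise $\Theta_J=O(\Theta_1)\le\delta^{-5}$. Altogether,
$$\int_0^t\mathcal U_b\le-2c_0t+O\big(\delta^{-2}+\delta^{-5}+t/n\big)\le-c_0t+\delta^{-6}.\qquad∎$$

*Proof of Theorem 4.* Near $\Gamma$ we have $(W_b)_{11}\ge\frac12$. Lemmas 1, 7 and 9 give
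$$s(t)\le2\alpha^{1/2}\exp(2\delta^{-6}-2c_0t)\le\tfrac12\delta^{20}e^{-c_0t}\qquad(t<T).$$
Together with Lemma 8, this shows that either $T=\infty$ or $\varphi(T)=\varphi_1$. In the second case, $\psi\ge2^n-O(1)$ throughout the last completed period. Its duration is at least $\zeta^{-2}$, evaluated at its start. Hence, for large $n$,
$$T\ge\exp(2^{n-1}/n)>2^{2^{d/50}}.$$

From the original initial time until $T$, each of the $2N$ diagonal blocks has an eigenvalue $o(1)$. This follows from Lemma 7 before the time shift and from (8) after it. Since $I/\kappa\preceq W^\star\preceq\kappa I$,
$$\|W-W^\star\|^2\ge2N\big(1/\kappa-o(1)\big)^2\ge c^2\|W^\star\|^2.\qquad∎$$

## D Complete Proofs for the Upper Bound

We use the following form of a theorem of D'Acunto and Kurdyka [10].

**Length bound.** *There is an absolute constant $C_1$ such that, for $p,k\ge2$, any gradient trajectory of a polynomial of degree $k$ on $\mathbb R^p$ that lies in a ball of radius $\varrho$ has length at most $\varrho\,(C_1k)^p$.*

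**Lemma 10.** *Let $A$ be a symmetric $d\times d$ matrix with $\lambda_{\max}(A)\ge\lambda>0$, and suppose $\|E(t)\|_{\rm op}\le\lambda/(16d)$. Then $\dot x=(A+E(t))x$ has a nonzero solution with $|x(t)|\ge e^{\lambda t/4}|x(0)|$.*

*Proof.* Divide $[\lambda/2,\lambda]$ into $d$ intervals of length $h=\lambda/(2d)$. One of them has no eigenvalue of $A$ in its interior. Let $\Pi\ne0$ be the spectral projection for the eigenvalues at or above its upper end. Take $x(0)\neq0$ in the range of $\Pi$.

Whenever $|\Pi x|=|(I-\Pi)x|$,
$$\tfrac d{dt}\big(|\Pi x|-|(I-\Pi)x|\big)\ge\big(h-2\sqrt2\,h/8\big)|\Pi x|>0 .$$
So $|\Pi x|\ge|(I-\Pi)x|$ at all times. It follows that
$$\tfrac d{dt}|\Pi x|\ge\big(\lambda/2-\sqrt2\,h/8\big)|\Pi x|\ge\tfrac\lambda4|\Pi x|.\qquad∎$$

*Proof of Theorem 5.* By (1), we may take $U(0)=W(0)^{1/2}\in\mathbb R^{d\times d}$. Since $f$ decreases and is strongly convex, there is $M=(\kappa d)^{O(1)}$, with $M\ge1$, that bounds $\|G\|$ and $\|U\|^2$ for all time. In particular, $\sigma_{\min}(U(t))\ge\alpha e^{-Mt}$.

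Suppose $\|W-W^\star\|>\tau$ on $[0,T]$. Put $a=\tau^2/\kappa$ and $\lambda=a/(2\kappa d)$. Then $\langle G,W-W^\star\rangle\ge a$. Since $\operatorname{tr}W^\star\le\kappa d$, at each time
$$\langle G,W\rangle\ge a/2\qquad\text{or}\qquad\lambda_{\max}(-G)\ge\lambda .$$

Cut the trajectory of $U$ into arcs along which $G$ changes by at most $\lambda/(16d)$ and $\langle G,W\rangle$ changes by at most $a/4$. Arcs of length $(\kappa d/\tau)^{-O(1)}$ suffice. The length bound, applied to the quartic $\mathcal L$, shows that we need at most
$$J=2^{O(d^2)}(\kappa/\tau)^{O(1)}$$
arcs.

Consider an arc that starts at time $t$. If the first alternative holds at $t$, then $\frac d{dt}\operatorname{tr}W=-2\langle G,W\rangle\le-a/2$ along the arc. So the arc lasts at most $2M/a$.

Otherwise, apply Lemma 10 with $A=-G(t)$. Since $U(t)$ is invertible, the resulting solution can be scaled to equal $U(\cdot)w$ for a fixed unit vector $w$. Its norm starts at no less than $\alpha e^{-Mt}$ and never exceeds $M$. The arc therefore lasts at most
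$$\frac4\lambda\big(Mt+\log(M/\alpha)\big).$$

In both cases, one arc multiplies $t+\log(1/\alpha)$ by at most $(\kappa d/\tau)^{O(1)}$. Hence $T\le(\kappa d/\tau)^{O(J)}\log(1/\alpha)$, which is the stated bound. ∎
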